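# The Critical Condition Number of the Sign Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign gradient flow $\dot x\in-\operatorname{Sign}(\nabla f(x))$ is the continuous-time model of sign gradient descent (SignGD) and of its face-aware variants. We determine when its trajectories are unique. In dimension $d$, uniqueness holds for all $\mu$-strongly convex, $L$-smooth objectives if and only if
$$\frac L\mu\le\kappa_d:=\frac{\sqrt{\lceil d/2\rceil}+1}{\sqrt{\lceil d/2\rceil}-1}.$$
The same number decides whether the flow describes the algorithms. Below it, the worst-case distance between iterates and flow is bounded by a power of the step size. Above it, this distance does not tend to zero with the step size, even over infinitely differentiable objectives. For a fixed objective with a continuous Hessian, we prove uniqueness and first-order accuracy at every condition number.

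**Keywords:** Sign gradient descent · Filippov solutions · uniqueness · sliding modes · condition number

## 1 Introduction

SignGD discards the magnitudes of the partial derivatives and iterates
$$x_{k+1}=x_k-\eta_k\operatorname{sign}(\nabla f(x_k)).$$
Leplat, Mayorga, Hildebrand, and Gasnikov [1] study it through the inclusion
$$\dot x(t)\in-\operatorname{Sign}(\nabla f(x(t))),\tag{1.1}$$
where the sign acts componentwise and $\operatorname{Sign}(0)=[-1,1]$. They show that trajectories exist and reach the minimizer of a strongly convex objective in finite time. They also propose two rules, one-hit freeze and two-hit sliding-track, that imitate the flow near its switching surfaces.

Their estimates hold along every trajectory and do not address how many there are. We ask whether, under their smoothness and strong convexity assumptions, the initial point determines the trajectory that these rules imitate. We obtain three results.

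- **An exact threshold.** Uniqueness holds whenever $L/\mu\le\kappa_d$ (Theorem 3.3). For every larger ratio, some objective has two trajectories from one point (Theorem 4.4).
- **Accuracy of the discrete methods.** The worst-case distance of SignGD and its face-aware variants from the flow vanishes with the step size exactly when $L/\mu\le\kappa_d$. The lower bound uses only $C^\infty$ objectives (Theorem 5.3).
- **Continuous Hessians.** Each $C^2$ objective has a unique flow, which these methods follow with error $O(\eta)$ for all time (Theorem 6.2). By the previous result, the constant cannot be uniform over the class above the threshold.

| $d$ | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 199, 200 |
|---|---|---|---|---|---|
| $\kappa_d$ | $\infty$ | $3+2\sqrt2$ | $2+\sqrt3$ | $3$ | $11/9$ |

### 1.1 Notation and Assumptions

Set $n=\lceil d/2\rceil$. We write $|\cdot|$ for the Euclidean norm and $e_i$ for the coordinate vectors. For an index set $A$, its size is $\#A$, its indicator vector is $\mathbf 1_A$, and $u_A$ is the projection of $u$ onto the coordinate subspace $\mathbb R^A$.

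**Standing assumption.** The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu<L$. Its minimizer is $x^\star$, and $\kappa=L/\mu$.

The strong convexity and separable smoothness assumptions of [1] imply this with $L=\max_iL_i$. Conversely, they follow from it with $L_i=L$.

Multiplying $f$ by a positive constant does not change (1.1). We therefore take $\mu=1-s$ and $L=1+s$, where $s=(\kappa-1)/(\kappa+1)$, and call the resulting class $\mathcal S_s$. Thus $f\in\mathcal S_s$ exactly when $f-\frac12|\cdot|^2$ has an $s$-Lipschitz gradient, and
$$\kappa\le\kappa_d\iff ns^2\le1.$$

For $\nu\ge0$, a *$\nu$-trajectory* is a Lipschitz curve $z$ such that, almost everywhere, $\|\dot z\|_\infty\le1$ and $\dot z_i=-\operatorname{sign}\partial_if(z)$ whenever $|\partial_if(z)|>\nu$. The $0$-trajectories are the trajectories of (1.1).

When comparing a $\nu$-trajectory $z$ with a trajectory $x$, we write $\delta=z-x$ and $\gamma=\nabla f(z)-\nabla f(x)$. Then
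$$|\gamma-\delta|\le s|\delta|,\tag{1.2}$$
and, almost everywhere,
$$\dot\delta_i>0\Rightarrow\gamma_i\le\nu,\qquad \dot\delta_i<0\Rightarrow\gamma_i\ge-\nu.\tag{1.3}$$
Indeed, $\dot z_i>\dot x_i$ forces $\dot z_i>-1$ and $\dot x_i<1$, so $\partial_if(z)\le\nu$ and $\partial_if(x)\ge0$. The other implication is symmetric.

We often use the following *compactness principle*. Suppose that $\nabla f_k\to\nabla f$ locally uniformly, that $\nu_k\to0$, and that $z_k$ are $\nu_k$-trajectories of $f_k$ with bounded initial points. Then a subsequence converges locally uniformly to a trajectory of $f$. Convergence follows from Arzelà–Ascoli. Near a time at which $\partial_if\ne0$ along the limit, the $i$th velocity of $z_k$ has the required constant value for large $k$.

**Remark 1.1 (Filippov solutions).** The gradient of $f$ is a homeomorphism of $\mathbb R^d$. Hence every vertex of $-\operatorname{Sign}(\nabla f(x))$ is the only admissible velocity on an open set whose closure contains $x$. This is the attainability condition of [1, Section 4]. Our results therefore apply equally to the Filippov solutions [2] of any measurable selector.

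## 2 Related Work

**Sign flows and non-Euclidean flows.** Finite-time convergence of (1.1) is proved in [3] and extended to all norms in [1]. Ohta and Sturm [4] show that convexity need not make gradient flows contractive in a normed space. Liu et al. [5] obtain well-posedness of Muon-type flows after smoothing the update direction.

**Uniqueness for discontinuous systems.** Linear relay systems are treated in [6]. Stewart [7] proves uniqueness for index-one differential variational inequalities with a symmetric positive definite matrix, and Mielke and Theil [8] do so for rate-independent systems with smooth uniformly convex energies. For (1.1), the standard energy argument differentiates $\langle\gamma,\delta\rangle$ and requires a locally Lipschitz Hessian.

**Reflection problems and sensitivity.** Branching through infinitely many small amplifications is known for oblique reflection [9] and for reflected rough equations [10]. Section 4 uses that general mechanism. Section 6 follows the idea of Dupuis and Ishii [11] of constructing a norm adapted to finitely many directions. For quadratic objectives, its error bound is essentially a case of the sensitivity theorem of Sharifnassab, Tsitsiklis, and Golestani [12]. Lemma 3.1 is a version of the diagonal dominance argument for chaotic relaxation [13].

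**Interpolation.** We construct the objective from data prescribed along a path, as in performance estimation [14]. The tool is the extension theorem of Wells [15]; see also Le Gruyer [16].

**Positioning.** The uniqueness results above use linearity or additional differentiability. We know of no earlier uniqueness criterion for the sign flow in terms of $\mu$, $L$, and $d$ alone.

## 3 Uniqueness up to the Critical Condition Number

Two effects keep trajectories together. When few partial derivatives vanish, too few coordinates are free for a discrepancy to grow. When many vanish, the other coordinates cannot push the trajectory off the switching set.

### 3.1 Two Monotonicity Estimates

**Lemma 3.1 (Few free coordinates).** *Let $f\in\mathcal S_s$. Suppose that, on a time interval, the difference $\delta$ of two trajectories is supported in a set $J$ with $s^2\,\#J\le1$. Then $\|\delta\|_\infty$ is nonincreasing there.*

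*Proof.* Consider a time at which $\delta\ne0$, both $\delta$ and $\|\delta\|_\infty$ are differentiable, and (1.3) holds. Let $I=\{i:|\delta_i|=\|\delta\|_\infty\}$. For each $i\in I$, the derivatives of $|\delta_i|$ and $\|\delta\|_\infty$ agree. If they are positive, (1.3) gives $\gamma_i\delta_i\le0$ on $I$. By (1.2),
$$\#I\,\|\delta\|_\infty^2\le|\gamma-\delta|^2\le s^2|\delta|^2.$$
If $I=J$, this contradicts $s<1$. Otherwise $s^2|\delta|^2<s^2\,\#J\,\|\delta\|_\infty^2\le\|\delta\|_\infty^2$, again a contradiction. ∎

**Lemma 3.2 (Persistent sliding).** *Let $Z$ be an index set, put $m=d-\#Z$, and assume $(m+1)s^2\le1$. Let $x$ and $g$ be Lipschitz curves in $\mathbb R^d$ and $\mathbb R^Z$ such that, almost everywhere,*
$$\|\dot x\|_\infty\le1,\qquad\dot x_Z\in-\operatorname{Sign}(g),\qquad|\dot g-\dot x_Z|\le s|\dot x|.$$
*Then $\frac d{dt}\|g\|_1\le-(1-s\sqrt{m+1})$ almost everywhere on $\{g\ne0\}$. In particular, this applies to $g=\nabla_Zf(x)$ along a trajectory of $f\in\mathcal S_s$.*

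*Proof.* Let $P$ be the support of $g(t)$, let $k=\#P\ge1$, and let $Q=Z\setminus P$. A Lipschitz function has zero derivative almost everywhere on its zero set, so we may assume $\dot g_Q=0$. Then
$$|\dot g_P-\dot x_P|^2+|\dot x_Q|^2\le s^2\bigl(k+|\dot x_Q|^2+m\bigr).$$
It follows that $|\dot g_P-\dot x_P|^2\le s^2(k+m)\le s^2k(m+1)$. Therefore
$$\frac d{dt}\|g\|_1\le-k+\sqrt k\,|\dot g_P-\dot x_P|\le-k\bigl(1-s\sqrt{m+1}\bigr).\qquad∎$$

### 3.2 The Uniqueness Theorem

**Theorem 3.3 (Uniqueness).** *If $\kappa\le\kappa_d$, then (1.1) has exactly one trajectory from each initial point.*

*Proof.* Existence is proved in [1]. It suffices to show that two trajectories leaving a common point agree for a short time. Let $Z$ index the partial derivatives that vanish at that point. For a short time, the other coordinates have the same constant velocities along both trajectories. Thus $\delta$ is supported in $Z$.

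If $\#Z\le n$, Lemma 3.1 gives $\delta=0$.

If $\#Z>n$, then $m+1\le d-n\le n$. By Lemma 3.2, $\nabla_Zf$ stays zero along both trajectories. Hence $\langle\gamma,\delta\rangle=0$, and strong convexity gives $\delta=0$. ∎

## 4 Branching above the Critical Condition Number

**Motivation.** When $ns^2>1$, a group of $n$ coordinates can amplify a small lag behind a reference path. Doing so drives their partial derivatives toward zero. A second group of $n-1$ coordinates can restore one of these derivatives while the corresponding coordinate retains its lag. We repeat this cycle at every dyadic scale.

Throughout this section $ns^2>1$, so $n\ge2$. Choose $\varepsilon>0$ with
$$s_1:=n^{-1/2}+3\varepsilon<\min\{s,(n-1)^{-1/2}\}.$$
Let $Z=\{1,\dots,n\}$, and call the other $d-n\ge n-1$ coordinates *clocks*. We first construct an objective $f_0$ for the reduced system
$$\dot x_Z\in-\operatorname{Sign}(\nabla_Zf_0(x)),\qquad x_j(t)=t\quad(j\notin Z).\tag{4.1}$$
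Existence and the compactness principle hold for (4.1) for the same reasons as for (1.1).

### 4.1 A Reference Path

Put $\theta=\varepsilon/(2n)$, and choose an integer $p$ with $(1-\varepsilon)^{-p}\ge4n$. Define a list of *moves* $(A_k,i_k)$, $0\le k<K$, in two parts:

- first the *resets* $(\{1,\dots,i\},i)$, for $i=2,\dots,n$;
- then $p$ *sweeps*, each consisting of $(Z,1),\dots,(Z,n)$.

Set $B_k=A_k\setminus\{i_k\}$ for $k<K$, and $B_K=\{1\}$. Then $B_0=\{1\}$ and $B_{k+1}\subseteq A_k$. Let
$$\tau=\sum_{k<K}\theta^k+\frac{2-\theta^K}{\varepsilon}.$$
Divide $[\tau,2\tau)$ into the successive moves, with move $k$ lasting $\theta^k$, and a final *recovery* phase. Define $v(t)\in\mathbb R^d$ and $\beta(t)\in\mathbb R^Z$ by the following table. All clock components of $v$ equal $1$.

| Phase | $v_Z$ | $\beta$ |
|---|---|---|
| First half of move $k$ | $\mathbf 1_{A_k}$ | $e_{i_k}$ |
| Second half of move $k$ | $\mathbf 1_{A_k}$ | $e_{i_k}+2\theta\mathbf 1_{B_{k+1}}$ |
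| Recovery | $e_1$ | $(1+\varepsilon)e_1$ |

Extend these functions to $t>0$ by $v(2t)=v(t)$ and $\beta(2t)=\beta(t)$. Put
$$X(t)=\int_0^tv,\qquad\ell(t)=\int_0^t(\beta-v_Z).$$
The vector $-\ell$ will be the gradient along $X$ in the coordinates $Z$.

**Lemma 4.1 (Signs along the path).** *For $t>0$, the vector $\ell(t)$ is nonnegative and nonzero, and $\ell_i(t)=0$ whenever $v_i(t)=0$. During the first half of move $k$, we have $\ell_{i_k}=0$. At some time $\bar t$, all components of $\ell$ are positive.*

*Proof.* The increment of $\ell$ over move $k$ is $\theta^{k+1}\mathbf 1_{B_{k+1}}-\theta^k\mathbf 1_{B_k}$. Over the recovery phase it is $(2-\theta^K)e_1$. These increments sum to $e_1$. Since $\ell(2\tau)=2\ell(\tau)$, we obtain $\ell(\tau)=e_1$.

During move $k$, the vector $\ell$ therefore passes along two segments through
$$\theta^k\mathbf 1_{B_k},\qquad\tfrac12\theta^k\mathbf 1_{B_k},\qquad\theta^{k+1}\mathbf 1_{B_{k+1}}.$$
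During recovery it goes from $\theta^Ke_1$ to $2e_1$. With $\ell(2t)=2\ell(t)$, this proves the first two assertions. For the last, take $\bar t$ inside the second half of a move $(Z,1)$. ∎

### 4.2 Construction of the Objective

For a set $S$ of $n$ indices and $i\in S$, take the reflection of $\mathbb R^S$ that exchanges $\mathbf 1_S/\sqrt n$ and $-e_i$. Divide it by $\sqrt n$ and extend it by zero. The resulting symmetric matrix $R_{i,S}$ satisfies
$$\|R_{i,S}\|=n^{-1/2},\qquad R_{i,S}\mathbf 1_S=-e_i,\qquad R_{i,S}e_i=-\mathbf 1_S/n.$$
For move $k$, write $i=i_k$ and set
$$M_k=\begin{cases}R_{i,\{i,n+1,\dots,2n-1\}}&\text{for a reset},\\ R_{i,Z}-\varepsilon(e_i-e_d)(e_i-e_d)^\top&\text{in a sweep}.\end{cases}$$
Then $\|M_k\|\le n^{-1/2}+2\varepsilon$, and $M_kv=-e_i$ during that move. For $y\in\mathbb R^Z$,
$$\bigl((I+M_k)y\bigr)_i=\begin{cases}(1-1/n)\,y_i&\text{for a reset},\\(1-\varepsilon)y_i-\frac1n\sum_{j\in Z}y_j&\text{in a sweep}.\end{cases}\tag{4.2}$$
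Let $\tau_k$ be the midpoint of the first half of move $k$.

We use Wells' theorem [15] in the following form. Let $\sigma>0$, and let $\psi:\Omega\to\mathbb R$ and $\phi:\Omega\to\mathbb R^d$ be given on an arbitrary set $\Omega\subseteq\mathbb R^d$. Suppose that, for all $x,x'\in\Omega$,
$$\Bigl|\psi(x')-\psi(x)-\tfrac12\langle\phi(x)+\phi(x'),x'-x\rangle\Bigr|\le\frac\sigma4|x'-x|^2-\frac1{4\sigma}|\phi(x')-\phi(x)|^2.\tag{4.3}$$
Then $\psi$ extends to $\mathbb R^d$ with a $\sigma$-Lipschitz gradient that equals $\phi$ on $\Omega$.

**Lemma 4.2 (Realization).** *There is $f_0\in\mathcal S_{s_1}$ such that:*

1. *$f_0(2x)=4f_0(x)$ for all $x$;*
2. *$\nabla_Zf_0(X(t))=-\ell(t)$ for all $t\ge0$, so that $X$ solves (4.1);*
3. *near each $X(\tau_k)$, the function $f_0$ is quadratic with Hessian $I+M_k$.*

*Proof. Step 1: extension.* Put $b=1+\varepsilon$ and $\sigma=b/\sqrt n$. The curve $X$ is injective because $X_d(t)=t$. On its image, prescribe
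$$\phi(X(t))=-\int_0^t\beta,\qquad\psi(X(t))=\int_0^t\langle\phi(X),v\rangle.$$
Consider (4.3) for $X(t_1)$ and $X(t_2)$, with $t_1<t_2$. Its two sides equal
$$\frac12\Bigl|\iint\bigl(\langle\beta,v'\rangle-\langle\beta',v\rangle\bigr)\Bigr|\quad\text{and}\quad\frac12\iint\bigl(\sigma\langle v,v'\rangle-\sigma^{-1}\langle\beta,\beta'\rangle\bigr).$$
Here the integrals run over $t_1<t<t'<t_2$, and primes denote evaluation at $t'$. It is thus enough to prove
$$|\langle\beta,v'\rangle-\langle\beta',v\rangle|+\sigma^{-1}\langle\beta,\beta'\rangle\le b\sqrt n\le\sigma\langle v,v'\rangle.\tag{4.4}$$

Coordinate $1$ and the clocks always have velocity $1$. Hence $\langle v,v'\rangle\ge n$, which gives the second inequality.

For the first, note that $\beta$ lies in the convex hull of $0$ and the vectors $be_i$ with $v_i=1$. The same holds for $\beta'$ and $v'$. The left side of (4.4) is convex in each of $\beta$ and $\beta'$, so it suffices to check these vertices. If $\beta=\beta'=be_i$, it equals $b^2/\sigma=b\sqrt n$. In every other case $\langle\beta,\beta'\rangle=0$, and it is at most $b$. Wells' theorem therefore applies.

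*Step 2: self-similarity.* The extensions with $\sigma$-Lipschitz gradient form a convex set. It is compact in $C^1_{\rm loc}$, since they all vanish to first order at $0$. It is also invariant under $\psi\mapsto\psi(2\,\cdot)/4$. Any limit point of the averages $N^{-1}\sum_{j=0}^{N-1}4^{-j}\psi(2^j\,\cdot)$ is fixed by this map. Replace $\psi$ by such a limit.

*Step 3: the Hessians.* Fix $k$. Let $q$ be the quadratic with Hessian $M_k$ that agrees with $\psi$ to first order at $X(\tau_k)$. In the first half of move $k$, we have $M_kv=-\beta$. Thus $q$ and $\psi$ agree to first order along that whole segment.

Write $r=|x-X(\tau_k)|$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ near $X(\tau_k)$, is supported in a small ball about that point, and satisfies
$$r|\nabla\chi|\le\varepsilon/5,\qquad r^2\|\nabla^2\chi\|\le\varepsilon/5.$$
A slowly varying function of $\log r$ has these properties. Replace $\psi$ by $\psi+\chi(q-\psi)$.

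We have $|q-\psi|\le r^2$ and $|\nabla(q-\psi)|\le2r$. Almost everywhere, the new Hessian therefore differs from $(1-\chi)\nabla^2\psi+\chi M_k$ by at most $\varepsilon$. Its norm is at most $s_1$.

Take the balls so small that each meets the curve only in its own segment and all their dyadic dilates are disjoint. This is possible because $X_d(t)=t$. Make the replacement in each ball, and its rescaled version in each dilate. The data on the curve and the self-similarity are preserved. The gradient remains continuous at $0$, so it is globally $s_1$-Lipschitz. Now take $f_0=\frac12|\cdot|^2+\psi$. By Lemma 4.1, $X$ solves (4.1). ∎

### 4.3 Amplification of a Lag

**Lemma 4.3 (Gain over one cycle).** *For all sufficiently small $\rho>0$, the following holds. Let $x$ solve (4.1) on $[\tau,2\tau]$, and put $y=X-x$. If $|y(t)|\le\rho t$ throughout and $y_1(\tau)\ge0$, then $y_1(2\tau)\ge4y_1(\tau)$.*

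*Proof.* Since $\dot x_i\le1$, the lag $y_i$ is nondecreasing while $v_i=1$. Thus $y_1$ never decreases. Every other $y_i$ is nondecreasing from the start of its reset to the end of the last sweep.

We claim that $((I+M_k)y)_{i_k}\ge0$ at some time in move $k$. There is a fixed interval around $\tau_k$ on which, for all small $\rho$, both curves lie in the quadratic region of Lemma 4.2. Since $\ell_{i_k}=0$ there,
$$\partial_{i_k}f_0(x)=-\bigl((I+M_k)y\bigr)_{i_k}.$$
If the claim failed, then $\dot y_{i_k}=2$ on this interval. For small $\rho$, this contradicts $|y|\le2\rho\tau$.

Now apply (4.2). After the resets, all $y_i$ are nonnegative, so $\sum_jy_j\ge y_1(\tau)$. If a sweep starts with $\sum_jy_j=Y$, it ends with $y_i\ge Y/(n(1-\varepsilon))$ for every $i\in Z$. After $p$ sweeps,
$$y_1\ge\frac{(1-\varepsilon)^{-p}}n\,y_1(\tau)\ge4y_1(\tau).\qquad∎$$

**Theorem 4.4 (Branching).** *If $\kappa>\kappa_d$, there are $f\in\mathcal S_{s_1}\subset\mathcal S_s$, a time $T>0$, and trajectories $X,X'$ of (1.1) on $[0,T]$ with*
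$$X(0)=X'(0)=0,\qquad X(T)\ne X'(T).$$
*They can be chosen with two further properties.*

*(a) For $0<t<T$, each is the only trajectory on $[t,T]$ with its value at time $t$.*

*(b) At arbitrarily small times $t>0$, all partial derivatives of $f$ are negative at both $X(t)$ and $X'(t)$.*

*Proof.* Take $\rho$ as in Lemma 4.3, and small enough that
$$2\rho t<|\ell(t)|\quad(t>0),\qquad2\rho\bar t<\min_i\ell_i(\bar t).\tag{4.5}$$
This is possible by Lemma 4.1 and self-similarity.

For $0<a<\rho\tau$, start a solution $x^a$ of (4.1) from $X(\tau)-ae_1$ at time $\tau$. By scaling, Lemma 4.3 applies on every interval $[2^j\tau,2^{j+1}\tau]$. If $|x^a(t)-X(t)|\le\rho t$ held forever, we would have $4^ja\le\rho2^j\tau$ for all $j$. So there is a first time $T_a$ at which $|x^a(T_a)-X(T_a)|=\rho T_a$.

Choose $j=j(a)\ge0$ with $2^{-j}T_a\in[\tau,2\tau)$. Consider the rescaled solution $2^{-j}x^a(2^jt)$, and extend it to $[0,2^{-j}\tau]$ by $X(t)-2^{-j}ae_1$. Let $a\to0$ along a subsequence for which these curves, their starting times $2^{-j}\tau$, and their exit times $2^{-j}T_a$ converge. Call the limiting curve $X'$ and the limiting exit time $T$.

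The curve $X'$ equals $X$ up to the limiting starting time. After that time it solves (4.1), by compactness. It is therefore a solution from $0$, and
$$|X'(t)-X(t)|\le\rho t\quad(0\le t\le T),\qquad|X'(T)-X(T)|=\rho T.$$

Set $f=f_0-\Lambda\sum_{j\notin Z}x_j$, with $\Lambda$ so large that the clock derivatives are at most $-1$ on $[-2T,2T]^d$. Both curves then solve (1.1) on $[0,T]$.

Since $\nabla f$ is $2$-Lipschitz, the first condition in (4.5) gives $\nabla_Zf\ne0$ along both curves for $t>0$. At most $n-1$ partial derivatives vanish there, and $(n-1)s_1^2<1$. Lemma 3.1, used as in Theorem 3.3, proves (a). The second condition in (4.5) gives (b) at the times $2^{-j}\bar t$. ∎

**Interpretation.** The switches of $X$ accumulate at its initial point. This is chattering, a possibility that [1] explicitly leaves open. The theorem shows that it can destroy uniqueness at condition numbers $1+O(d^{-1/2})$.

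## 5 Accuracy of SignGD and Its Face-Aware Variants

Write $g_k=\nabla f(x_k)$. A *face-aware run* is a sequence
$$x_{k+1}=x_k-\eta_k\,w_k\odot\operatorname{sign}(g_k),\qquad w_k\in[0,1]^d,$$
with $\eta_k\ge0$, in which $w_{k,i}=1$ unless $k\ge1$ and $g_{k,i}g_{k-1,i}<0$. This covers SignGD and both rules of [1], with or without their safeguard.

Put $t_k=\sum_{j<k}\eta_j$, and suppose that all $\eta_k\le\eta$. The linear interpolant $z$ with $z(t_k)=x_k$ is a $\nu$-trajectory for $\nu=4\sqrt d\,\eta$. Indeed, if $t\in[t_k,t_{k+1}]$ and $|\partial_if(z(t))|>\nu$, then this derivative has the same sign at $x_k$ and, if $k\ge1$, at $x_{k-1}$.

Define the worst-case error
$$E(\eta)=\sup|x_k-x(t_k)|.$$
The supremum is over $f\in\mathcal S_s$, points with $|x_0-x^\star|\le1$, trajectories and face-aware runs from $x_0$ with steps at most $\eta$, and all $k$.

### 5.1 Perturbed Versions of the Two Estimates

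In this subsection $c:=1-s\sqrt n>0$. Constants depend only on $d$ and $s$. As before, $z$ is a $\nu$-trajectory and $x$ is a trajectory.

**Lemma 5.1.** *There is $C_1\ge2$ with the following property. Let $\#J\le n$ and $\omega\ge\nu$. Suppose that $|\delta|\le\omega$ at the start of an interval, and that $\min\{|\delta_j|,|\gamma_j|\}\le\omega$ throughout for all $j\notin J$. Then $|\delta|\le C_1\omega$ on the interval.*

*Proof.* For $j\notin J$, we have $|\delta_j|\le|\gamma_j-\delta_j|+\omega$. At almost every time when $\|\delta_J\|_\infty$ has positive derivative, (1.3) gives the same inequality for a maximizing index $i\in J$. With $W=J^c\cup\{i\}$, inequality (1.2) then yields
$$|\delta_W|\le s|\delta|+\sqrt d\,\omega\le s\sqrt n\,|\delta_W|+\sqrt d\,\omega.$$
Consequently $\|\delta_J\|_\infty$ never exceeds $\sqrt d\,\omega/c$. The bound $|\delta|\le|\delta_J|+s|\delta|+\sqrt d\,\omega$ completes the proof. ∎

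**Lemma 5.2.** *There is $C_2$ with the following property. Let $\#Z\ge d-n+1$ and $R>0$, with $R\ge C_2\nu$. If $\|\nabla_Zf(z)\|_1\le R$ at some time, then $\|\nabla_Zf(z)\|_1\le2R$ at all later times.*

*Proof.* Shift the given time to $0$. Replacing $f$ by $R^{-2}f(R\,\cdot)$ and $z$ by $z(R\,\cdot)/R$, we may assume $R=1$. Put $g=\nabla_Zf(z)$. It suffices to show, for small $\nu$, that $\|g\|_1\le2$ on $[0,1/c]$ and $\|g(1/c)\|_1\le1$, since this can be iterated.

Otherwise take counterexamples with $\nu\to0$. The pairs $(z-z(0),g)$ have a uniformly convergent subsequence on $[0,1/c]$. The inequality (1.2) between any two times passes to the limit in the coordinates $Z$, as does the sign condition. The limit thus satisfies the hypotheses of Lemma 3.2. It has $\|g\|_1\le1$ throughout and $g(1/c)=0$, a contradiction. ∎

### 5.2 The Worst-Case Error

**Theorem 5.3 (Threshold for the discrete methods).**

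1. *If $\kappa<\kappa_d$, there are $C,\alpha>0$, depending only on $d$ and $\kappa$, such that $E(\eta)\le C\eta^\alpha$ for small $\eta$.*
2. *If $\kappa=\kappa_d$, then $E(\eta)\to0$ as $\eta\to0$.*
3. *If $\kappa>\kappa_d$, then $\liminf_{\eta\to0}E(\eta)>0$. This remains true when the supremum is restricted to $C^\infty$ objectives and to SignGD with constant step $\eta$.*

*Proof of 1.* Let $z(0)=x(0)$ and $0<\nu\le1$. Define
$$G(t)=\min_{\#Z=d-n+1}\|\nabla_Zf(x(t))\|_1.$$
We have $G(0)\le2\sqrt d$. By Lemma 3.2, $G$ decreases at rate at least $c$ until it vanishes. The $n$ largest partial derivatives at $x(t)$ have absolute value at least $G(t)/d$.

Put $a=1/(6d^{3/2})$. Suppose that $\nu\le\omega\le aG(t)$ and $|\delta(t)|\le\omega$. On $[t,t+aG(t)]$, those $n$ derivatives keep their signs and exceed $\nu$ in absolute value along both curves. The corresponding components of $\delta$ are constant. Since $d-n\le n$, Lemma 5.1 gives $|\delta|\le C_1\omega$ on this interval.

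Set $r_0=0$, $r_{j+1}=r_j+aG(r_j)$, and $\omega_j=C_1^j\nu$. With $q=1-ac$, we have $aG(r_j)\le q^j$. Let $j$ be the first index with $\omega_j>aG(r_j)$. By induction, $|\delta|\le\omega_j$ on $[0,r_j]$.

Choose $\alpha\in(0,1)$ with $C_1^\alpha q^{1-\alpha}=1$. If $j\ge1$, then
$$\omega_{j-1}\le\min\{C_1^{j-1}\nu,\ q^{j-1}\}\le\nu^\alpha.$$
Thus $\omega_j\le C_1\nu^\alpha$, and this also holds if $j=0$.

Let $Z$ attain the minimum defining $G(r_j)$. At time $r_j$, both curves have $\|\nabla_Zf\|_1=O(\omega_j)$. By Lemma 5.2 this persists, so $|\gamma_Z|=O(\omega_j)$ at all later times. Lemma 5.1 with $J=Z^c$ gives $|\delta|=O(\nu^\alpha)$ for all time.

*Proof of 2.* Take any sequence of objectives, runs, and trajectories with $\eta\to0$. Continue each interpolant by a trajectory if its total time is finite. Normalize $x^\star=0$ and $f(0)=0$, and pass to a subsequence along which the objectives converge in $C^1_{\rm loc}$. By compactness and Theorem 3.3, a further subsequence of the runs and trajectories converges locally uniformly to one curve. That curve reaches $0$ in finite time [1].

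Along any $\nu$-trajectory,
$$\frac d{dt}f(z)\le-\|\nabla f(z)\|_1+2d\nu\le-\sqrt{2\mu f(z)}+2d\nu.$$
Hence $f(z)$ cannot increase while it exceeds $2d^2\nu^2/\mu$. The convergence is therefore uniform on $[0,\infty)$.

*Proof of 3.* Take $f,X,X',T$ from Theorem 4.4. Put $D=|X(T)-X'(T)|$, and fix $0<\eta\le D/(12\sqrt d)$. We produce two runs that take identical steps while their flows separate.

Choose a smooth compactly supported $h$ that vanishes near the cube $[-\eta/2,\eta/2]^d$. Arrange that no partial derivative of $f+h$ vanishes at a nonzero point of $\eta\mathbb Z^d\cap[-T,T]^d$. There are finitely many such points, so $h$ can be arbitrarily small in $C^2$. In particular, we may assume that $f+h\in\mathcal S_s$ and that its clock derivatives are negative on $[-2T,2T]^d$.

Let $0<t<\eta/2$. By property (a), a trajectory of $f+h$ starting from $X(t)$ at time $t$ follows $X$ until time $\eta/2$. By compactness and (a), if $h$ is small enough, it is within $D/8$ of $X(T)$ at time $T$. The same holds for $X'$. Fix such an $h$, which does not depend on $t$.

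Now take $t$ as in property (b). SignGD from either $X(t)$ or $X'(t)$ has first step $\eta\mathbf 1$. The subsequent iterates are translates, by the initial point, of points of $\eta\mathbb Z^d$. These lattice points are nonzero because the clocks increase. For small $t$, the two runs therefore encounter the same nonzero signs during their first $k=\lfloor T/\eta\rfloor$ steps.

Mollify $f+h$ at a sufficiently small scale. The result is a $C^\infty$ function in $\mathcal S_s$ for which these steps are unchanged. By compactness, its trajectories from $X(t)$ and $X'(t)$ are at least $D/2$ apart after elapsed time $T-t$.

After elapsed time $k\eta$, the trajectories are at least $D/2-2\sqrt d\,\eta$ apart. The iterates are only $|X(t)-X'(t)|\le\sqrt d\,\eta$ apart. One run therefore has error at least $D/8$.

Finally, the initial gradients are bounded independently of $\eta$. The initial distances to the minimizer thus have a common bound $R$. Rescaling space and time by $R$ completes the proof. ∎

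## 6 Objectives with a Continuous Hessian

For a fixed objective, continuity of the Hessian removes the restriction on $\kappa$. The proof uses a norm whose monotonicity survives small changes of the Hessian.

**Lemma 6.1 (An adapted norm).** *Let $H$ be symmetric positive definite. Write $(u,w)=\langle Hu,w\rangle$, with associated norm $|\cdot|_H$. There are a norm $\mathcal N$ and $c_H>0$ such that, for $\delta\ne0$ and $u=\pm e_i/|e_i|_H$,*
$$(\delta,u)<c_H|\delta|_H\quad\Longrightarrow\quad\mathcal N'(\delta;u)\le0,$$
*where $\mathcal N'$ is the one-sided directional derivative.*

*Proof.* Distances and orthogonality refer to $H$. Let $\lambda\in(0,1]$ be the least distance from $e_i/|e_i|_H$ to $\mathbb R^S$, over all $S$ and $i\notin S$. Put $a_0=0$ and $a_k=\frac12(\lambda/4)^{d-k}$ for $1\le k\le d$. Define
$$\mathcal N(\delta)=\max_S\frac{\operatorname{dist}(\delta,\mathbb R^S)}{\sqrt{1-a_{\#S}^2}}.$$
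Normalize $\mathcal N(\delta)=1$. Taking $S=\emptyset$ gives $|\delta|_H\le1$.

Suppose that $\mathcal N'(\delta;u)>0$. For some maximizing set $S$, the component $w$ of $\delta$ orthogonal to $\mathbb R^S$ then satisfies $(w,u)>0$. In particular $i\notin S$. With $k=\#S$, we have $|w|_H^2=1-a_k^2$, and hence $|\delta-w|_H\le a_k$. Comparison with $S\cup\{i\}$ gives
$$1-a_k^2-\frac{(w,u)^2}{\operatorname{dist}(u,\mathbb R^S)^2}\le1-a_{k+1}^2.$$
Since $a_k\le\lambda a_{k+1}/4$, it follows that
$$(\delta,u)\ge\lambda\sqrt{a_{k+1}^2-a_k^2}-a_k\ge\tfrac12\lambda a_{k+1}.$$
We may take $c_H=\lambda a_1/2$. ∎

**Theorem 6.2 (Uniqueness and first-order accuracy).** *Let $f\in\mathcal S_s\cap C^2$, with any $s<1$. Then (1.1) has a unique trajectory $x$ from each point $x_0$. There is $C=C(f,x_0)$ such that, for small $\eta$, every face-aware run from $x_0$ with steps at most $\eta$ satisfies*
$$\sup_k|x_k-x(t_k)|\le C\eta.$$

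*Proof.* Fix $\bar x$, and put $H=\nabla^2f(\bar x)$. On a sufficiently small ball $U$ about $\bar x$, the ratio $|\gamma-H\delta|/|\delta|$ is as small as we wish. Suppose that a trajectory and a $\nu$-trajectory both lie in $U$. By (1.3), $\dot\delta$ is a nonnegative combination of vectors $u=\pm e_i/|e_i|_H$ with
$$(\delta,u)\le\tfrac12c_H|\delta|_H+\nu/\sqrt\mu.$$
The map $\mathcal N'(\delta;\cdot)$ is sublinear. Lemma 6.1 therefore shows that $\mathcal N(\delta)$ is nonincreasing while $|\delta|_H>2\nu/(c_H\sqrt\mu)$. By equivalence of norms,
$$|\delta(t')|\le C_U\bigl(|\delta(t)|+\nu\bigr)\tag{6.1}$$
whenever both curves stay in $U$ on $[t,t']$. Taking $\nu=0$ proves uniqueness.

The trajectory reaches $x^\star$ in finite time and stays there. We can thus divide $[0,\infty)$ into finitely many intervals, on each of which it lies in the concentric half of one such ball. Apply (6.1) successively with $\nu=4\sqrt d\,\eta$. For small $\eta$, the resulting bounds keep the interpolated run inside each ball and give the claimed estimate. ∎

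**Discussion.** On a fixed $C^2$ objective, the one-hit and two-hit iterates stay within $O(\eta)$ of the SignGD iterates with the same steps. Damping a coordinate after a sign crossing therefore cannot change the limiting path. The theorem also shows that the objective in Theorem 4.4 cannot be made $C^2$.

## 7 Conclusions

Strong convexity and smoothness guarantee a unique sign flow exactly up to the condition number $\kappa_d$. Half the dimension appears because branching needs two groups of coordinates. One amplifies a discrepancy, and the other lets the trajectory leave the switching set. The same threshold governs uniform approximation by SignGD and its face-aware variants, even on smooth objectives.

We have not determined the best exponent in Theorem 5.3, the rate at $\kappa=\kappa_d$, or the critical condition number of the $\ell_1$ flow of [1].
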